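\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\tk}{\mathcal{T}_k}
\newcommand{\oS}{\overline{S}}
\newcommand{\oP}{\overline{P}}

\title[A short proof of the modular decomposition of signatures]{A short proof of the modular decomposition formulas for system signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The signature of a semicoherent system records, for each $k$, the probability that the system stops at the $k$-th component failure. Marichal, Mathonet, and Spizzichino expressed the structural signature of a system built from disjoint modules through the signatures of these modules. For dependent lifetimes without ties, they also proved that the analogous formula for the probability signature holds for all semicoherent systems that are modular over a given partition if and only if the relative quality function factorizes over this partition.

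We give a shorter proof of these results. We evaluate each term of the formula by drawing the working components independently in the different modules. This step does not use the factorization hypothesis, so that a single identity yields both the formula and its converse. The same identity bounds the error of the formula when the hypothesis fails.
\end{abstract}

\maketitle

\section{Introduction}

Let $(C,\phi,F)$ be a system with set of components $C=[n]=\{1,\ldots,n\}$, structure function $\phi\colon\{0,1\}^n\to\{0,1\}$, and joint distribution $F$ of the component lifetimes $T_1,\ldots,T_n$.\footnote{A Boolean vector is identified with the set of its coordinates equal to $1$, so that $\phi$ is also a set function.} Throughout, structure functions are \emph{semicoherent}: they are nondecreasing, vanish on the empty set, and equal $1$ on the full set. The lifetimes may be dependent, but they are always supposed to be almost surely distinct. A set $A\subseteq C$ with $\phi(A)=1$ is a \emph{path set}.

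Write $T_S$ for the lifetime of the system and $T_{1:n}<\cdots<T_{n:n}$ for the successive failure times. The numbers $p_k=\Pr(T_S=T_{k:n})$, $k\in[n]$, form the \emph{probability signature}. Samaniego \cite{Sam85} introduced them for continuous i.i.d.\ lifetimes. In that case, as Boland \cite{Bol01} showed, they equal $s_k=\oS_{k-1}-\oS_k$, where
\begin{equation}\label{eq:S}
\oS_{n-k} ~=~ \frac{1}{\binom nk}\sum_{|A|=k}\phi(A),\qquad 0\leqslant k\leqslant n,
\end{equation}
is the proportion of path sets among the $k$-subsets of $C$. Whatever $F$ may be, these formulas define the \emph{structural signature} $(s_1,\ldots,s_n)$ and the \emph{tail structural signature} $(\oS_0,\ldots,\oS_n)$.

When a system is built from disjoint modules, one would like to obtain its signature from theirs. Two modules in series or in parallel were treated in \cite{DaZheHu12,GerShpSpi11}, and $k$-out-of-$n$ arrangements of modules in \cite{DaXiaHu14}. Marichal, Mathonet, and Spizzichino \cite{MMS} found the formula for an arbitrary arrangement. They extended it to the probability signature under a decomposability condition on $F$, and showed that this condition is necessary if the formula is to hold for all semicoherent modules and arrangements.

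We know of three earlier approaches to the general formula. The proof in \cite{MMS} expands the organizing structure over the subsets of modules, then reindexes, interchanges, and factors the resulting multiple sums. The converse is obtained there by a separate computation. The same paper outlines a second approach, by the law of total probability, which it describes as heuristic in the i.i.d.\ case and leaves with an open question in the dependent case \cite[Remark~5]{MMS}. Finally, Marichal and Mathonet \cite{MarMat13} compose reliability polynomials and extract coefficients, which gives the decomposition of the structural signature in generating function form.

In this note we simplify the proofs in two respects.
\begin{enumerate}
\item[1.] We start from the right-hand side of the formula and evaluate each term by drawing a set of working components independently in each module. No expansion, conditioning, or coefficient extraction is needed. For the structural signature, the formula becomes a count of path sets (Section~2). In this case the argument may be viewed as a rigorous counting version of the heuristic in \cite{MMS}.
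\item[2.] For dependent lifetimes we still draw these sets independently, even if the actual modules are not independent in any sense. The resulting identity holds for every $F$ without ties. Both the sufficiency and the necessity of decomposability are read off from it (Section~3).
\end{enumerate}

The proofs use no result of the papers cited above. Section~4 contains the dual formulas, an error bound, and a comparison with the conditioning approach. Section~5 concludes.

\section{The formula for the structural signature}

Fix a partition $\mathcal{C}=\{C_1,\ldots,C_r\}$ of $C$ into nonempty sets and put $n_j=|C_j|$. A \emph{modular decomposition} of $\phi$ over $\mathcal{C}$ consists of semicoherent structures $\chi_j$ on $C_j$ (the modules) and $\psi$ on $[r]$ (the organizing structure) such that
\begin{equation}\label{eq:mod}
\phi(A) ~=~ \psi\big(\chi_1(A\cap C_1),\ldots,\chi_r(A\cap C_r)\big),\qquad A\subseteq C.
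\end{equation}
A superscript $j$ refers to module $j$. For instance, $\oS^j_{n_j-a}$ is the proportion of path sets of $\chi_j$ among the $a$-subsets of $C_j$. The \emph{type} of a set $A\subseteq C$ is
$$
\tau(A) ~=~ (|A\cap C_1|,\ldots,|A\cap C_r|),
$$
and $\tk$ denotes the set of all types $\bfa=(a_1,\ldots,a_r)$ of $k$-subsets of $C$.

\begin{definition}[\cite{Owe72}]
The \emph{multilinear extension} of $\psi$ is the function
$$
\widehat{\psi}(z_1,\ldots,z_r) ~=~ \sum_{B\subseteq[r]}\psi(B)\prod_{j\in B}z_j\prod_{j\notin B}(1-z_j),\qquad \bfz\in[0,1]^r.
$$
\end{definition}

If $Z_1,\ldots,Z_r$ are independent $\{0,1\}$-valued variables with means $z_1,\ldots,z_r$, the coefficient of $\psi(B)$ in this sum is the probability that $\{j:Z_j=1\}=B$. Hence the definition can be restated as
\begin{equation}\label{eq:rel}
\widehat{\psi}(\E Z_1,\ldots,\E Z_r) ~=~ \E\,\psi(Z_1,\ldots,Z_r).
\end{equation}
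This is the classical reading of $\widehat{\psi}$ as a reliability function \cite[Chap.~2]{BarPro81}.

\begin{theorem}[{\cite[Theorem~2]{MMS}}]\label{thm:str}
If $\phi$ has the modular decomposition \eqref{eq:mod}, then
\begin{equation}\label{eq:str}
\oS_{n-k} ~=~ \sum_{\bfa\in\tk}\frac{\binom{n_1}{a_1}\cdots\binom{n_r}{a_r}}{\binom nk}\;
\widehat{\psi}\big(\oS^1_{n_1-a_1},\ldots,\oS^r_{n_r-a_r}\big),\qquad 0\leqslant k\leqslant n.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\bfa\in\tk$ and draw, independently for each $j$, a uniformly random $a_j$-subset $Y_j$ of $C_j$. Their union $Y$ is uniform among the $\prod_j\binom{n_j}{a_j}$ sets of type $\bfa$. The variables $\chi_j(Y_j)$ are independent with means $\oS^j_{n_j-a_j}$. By \eqref{eq:mod} and \eqref{eq:rel}, the proportion of path sets among the sets of type $\bfa$ is therefore
$$
\E\,\phi(Y) ~=~ \widehat{\psi}\big(\oS^1_{n_1-a_1},\ldots,\oS^r_{n_r-a_r}\big).
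$$
Thus both sides of \eqref{eq:str}, multiplied by $\binom nk$, count the path sets of size $k$.
\end{proof}

\begin{remark}
The proportion of path sets of a given type is the \emph{survival signature} of Coolen and Coolen-Maturi \cite{CooCoo12}, with the modules playing the role of their classes of components.
\end{remark}

\begin{example}
Connect in parallel two copies of the module $x_1\max(x_2,x_3)$, whose tail signature is $(1,2/3,0,0)$. Here $\widehat{\psi}(z_1,z_2)=1-(1-z_1)(1-z_2)$. There are $3$, $9$, and $3$ sets of types $(3,1)$, $(2,2)$, and $(1,3)$, and the proportions of path sets among them are $1$, $8/9$, and $1$. Hence $\oS_2=(3+8+3)/15=14/15$.
\end{example}

\section{The formula for the probability signature and its converse}

For $0\leqslant k\leqslant n$, let $X_k$ be the random set of the $k$ longest-lived components. The \emph{relative quality function} \cite{MarMat11} and the \emph{tail probability signature} are defined by
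$$
q(A) ~=~ \Pr(X_{|A|}=A)\qquad\text{and}\qquad \oP_k ~=~ \sum_{i>k}p_i.
$$
The set $X_k$ is what remains after $n-k$ failures, so the system survives these failures exactly when $\phi(X_k)=1$. This gives the following formula of \cite{MarMat11}:
\begin{equation}\label{eq:P}
\oP_{n-k} ~=~ \E\,\phi(X_k) ~=~ \sum_{|A|=k}q(A)\,\phi(A).
\end{equation}
In the same way, let $X^j_a$ be the set of the $a$ longest-lived components of $C_j$, and let $q^j(A)=\Pr(X^j_{|A|}=A)$ for $A\subseteq C_j$. Applied to module $j$, formula \eqref{eq:P} reads $\oP^j_{n_j-a}=\E\,\chi_j(X^j_a)$. We abbreviate
$$
w(A) ~=~ \prod_{j=1}^r q^j(A\cap C_j),\qquad A\subseteq C.
$$

\begin{definition}[{\cite[Definition~8]{MMS}}]
The function $q$ is \emph{$\mathcal{C}$-decomposable} if, for some real function $c$ on the set of types,
\begin{equation}\label{eq:dec}
q(A) ~=~ c(\tau(A))\,w(A),\qquad A\subseteq C.
\end{equation}
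\end{definition}

\begin{theorem}[{\cite[Theorems~9 and 12]{MMS}}]\label{thm:prob}
Let $F$ have no ties, and let $c$ be a real function on the set of types with $c(0,\ldots,0)=1$. Then \eqref{eq:dec} holds if and only if, for all semicoherent $\chi_1,\ldots,\chi_r$ and $\psi$, the system defined by \eqref{eq:mod} satisfies
\begin{equation}\label{eq:prob}
\oP_{n-k} ~=~ \sum_{\bfa\in\tk}c(\bfa)\,\widehat{\psi}\big(\oP^1_{n_1-a_1},\ldots,\oP^r_{n_r-a_r}\big),\qquad 0\leqslant k\leqslant n.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\bfa\in\tk$ and draw independent sets $Y_1,\ldots,Y_r$, with $Y_j$ distributed as $X^j_{a_j}$. Their union $Y$ has type $\bfa$ and equals a given set $A$ of this type with probability $w(A)$. The variables $\chi_j(Y_j)$ are independent with means $\oP^j_{n_j-a_j}$, so \eqref{eq:mod} and \eqref{eq:rel} give
\begin{equation}\label{eq:key}
\widehat{\psi}\big(\oP^1_{n_1-a_1},\ldots,\oP^r_{n_r-a_r}\big) ~=~ \E\,\phi(Y) ~=~ \sum_{\tau(A)=\bfa}w(A)\,\phi(A).
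\end{equation}
By \eqref{eq:P} and \eqref{eq:key}, the left-hand side of \eqref{eq:prob} minus its right-hand side is
\begin{equation}\label{eq:diff}
\sum_{|A|=k}\big(q(A)-c(\tau(A))\,w(A)\big)\,\phi(A).
\end{equation}
If \eqref{eq:dec} holds, every term vanishes.

Conversely, given a nonempty $B\subseteq C$, take $k=|B|$ and $\phi(\bfx)=\prod_{i\in B}x_i$. This structure has the form \eqref{eq:mod}: let $\chi_j=\prod_{i\in B\cap C_j}x_i$ whenever $C_j$ meets $B$, let $\psi$ be the product of the corresponding variables, and give the other modules any semicoherent structure. As $B$ is the only path set of size $k$, the vanishing of \eqref{eq:diff} is \eqref{eq:dec} for $A=B$. For $A=\varnothing$, both sides of \eqref{eq:dec} equal $1$.
\end{proof}

\begin{remark}
The normalization $c(0,\ldots,0)=1$ is no restriction. It is forced by \eqref{eq:dec}, while in \eqref{eq:prob} this coefficient only multiplies $\widehat{\psi}(0,\ldots,0)=0$ and can be changed freely.
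\end{remark}

\begin{remark}
The test structures $\prod_{i\in B}x_i$ are those of \cite{MMS}. Thanks to \eqref{eq:diff}, we need neither compute the signatures of their modules nor determine which terms of \eqref{eq:prob} vanish.
\end{remark}

For continuous i.i.d.\ lifetimes, the sets $X_k$ and $X^j_a$ are uniformly distributed. Then \eqref{eq:P} reduces to \eqref{eq:S}, condition \eqref{eq:dec} holds with the hypergeometric coefficients of \eqref{eq:str}, and \eqref{eq:prob} reduces to \eqref{eq:str}. Thus Theorem~\ref{thm:prob} contains Theorem~\ref{thm:str}.

\section{Consequences and interpretations}

We now draw a few consequences of the proof and relate it to the law of total probability. For $\bfa\in\tk$, let $E_{\bfa}$ be the event that $X_k$ has type $\bfa$, and put $\pi(\bfa)=\Pr(E_{\bfa})$. Thus $\pi$ is a probability distribution on each $\tk$. Since $w$ gives the distribution of $Y$, we have
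\begin{equation}\label{eq:sums}
\sum_{\tau(A)=\bfa}q(A) ~=~ \pi(\bfa)\qquad\text{and}\qquad\sum_{\tau(A)=\bfa}w(A) ~=~ 1.
\end{equation}

\subsection{Dual formulas and an error bound}

Let $P_k=1-\oP_k$ and $P^j_k=1-\oP^j_k$ be the cumulative signatures, and let $\psi^d(\bfz)=1-\psi(\mathbf{1}-\bfz)$ be the dual of $\psi$.

\begin{corollary}[{\cite[Proposition~10 and Theorem~11]{MMS}}]\label{cor:dual}
If \eqref{eq:dec} holds, then $c=\pi$ and every system of the form \eqref{eq:mod} satisfies
$$
P_{n-k} ~=~ \sum_{\bfa\in\tk}c(\bfa)\,\widehat{\psi^d}\big(P^1_{n_1-a_1},\ldots,P^r_{n_r-a_r}\big),\qquad 0\leqslant k\leqslant n.
$$
\end{corollary}

\begin{proof}
Summing \eqref{eq:dec} over the sets of type $\bfa$ gives $\pi(\bfa)=c(\bfa)$, by \eqref{eq:sums}. Now subtract \eqref{eq:prob} from $1=\sum_{\bfa\in\tk}c(\bfa)$ and use $1-\widehat{\psi}(\bfz)=\widehat{\psi^d}(\mathbf{1}-\bfz)$, which follows from \eqref{eq:rel}.
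\end{proof}

The i.i.d.\ case is the dual formula for the structural signature \cite[Theorem~6]{MMS}. Without decomposability, formula \eqref{eq:prob} with $c=\pi$ remains correct up to a total variation distance that does not depend on the structures.

\begin{corollary}\label{cor:err}
For every $F$ without ties, every system of the form \eqref{eq:mod}, and $0\leqslant k\leqslant n$, we have
$$
\bigg|\,\oP_{n-k}-\sum_{\bfa\in\tk}\pi(\bfa)\,\widehat{\psi}\big(\oP^1_{n_1-a_1},\ldots,\oP^r_{n_r-a_r}\big)\bigg|
~\leqslant~ \frac12\sum_{|A|=k}\big|q(A)-\pi(\tau(A))\,w(A)\big|.
$$
\end{corollary}

\begin{proof}
For $c=\pi$, the coefficients in \eqref{eq:diff} add up to zero by \eqref{eq:sums}. We may therefore replace $\phi(A)$ there by $\phi(A)-\frac12=\pm\frac12$.
\end{proof}

\subsection{On the conditioning approach}

To derive \eqref{eq:prob} by conditioning on the events $E_{\bfa}$, as outlined in \cite[Remark~5]{MMS}, one establishes three facts: that $c=\pi$, that the states of the modules are conditionally independent, and that their conditional means are the numbers $\oP^j_{n_j-a_j}$. The proof of Theorem~\ref{thm:prob} uses none of them. Indeed, the quantity in \eqref{eq:key} is in general different from the conditional probability that the system survives.

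\begin{example}
Let $\mathcal{C}=\{\{1,2\},\{3\}\}$, and let each of the orders $T_1<T_3<T_2$ and $T_2<T_1<T_3$ have probability $1/2$. Take $\chi_1=x_2$, $\chi_2=x_3$, $\psi=z_1$, $k=1$, and $\bfa=(1,0)$. Both sides of \eqref{eq:key} equal $1/2$. On $E_{\bfa}$, however, we have $X_1=\{2\}$, so that $\E[\phi(X_1)\mid E_{\bfa}]=1$. In this example both sides of the inequality in Corollary~\ref{cor:err} equal $1/4$.
\end{example}

The question left open in \cite[Remark~5]{MMS} asks for conditions under which the third fact holds. When that fact is required for all structures of the module, the answer is as follows.

\begin{proposition}
Let $F$ have no ties, let $j\in[r]$, and let $\bfa\in\tk$ satisfy $\pi(\bfa)>0$. The equality
$$
\Pr(\text{module $j$ survives the first $n-k$ failures in $C$}\mid E_{\bfa}) ~=~ \oP^j_{n_j-a_j}
$$
holds for every semicoherent $\chi_j$ if and only if $X^j_{a_j}$ is independent of the event $E_{\bfa}$. This is the case whenever $q$ is $\mathcal{C}$-decomposable.
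\end{proposition}

\begin{proof}
On $E_{\bfa}$ we have $X_k\cap C_j=X^j_{a_j}$. The equality therefore reads
$$
\E\big[\chi_j(X^j_{a_j})\mid E_{\bfa}\big] ~=~ \E\,\chi_j(X^j_{a_j}),
$$
and it follows from independence. Conversely, if $a_j\geqslant 1$, taking $\chi_j=\prod_{i\in B}x_i$ for each $a_j$-subset $B$ of $C_j$ gives $\Pr(X^j_{a_j}=B\mid E_{\bfa})=\Pr(X^j_{a_j}=B)$. If $a_j=0$, independence is trivial.

Finally, assume \eqref{eq:dec}. Since $c=\pi$, we have $\Pr(X_k=A\mid E_{\bfa})=w(A)$ for every $A$ of type $\bfa$, as already noted in \cite[Proposition~22]{MMS}. Given $E_{\bfa}$, the set $X_k$ is thus distributed as the set $Y$ in the proof of Theorem~\ref{thm:prob}. Hence the conditional distribution of $X^j_{a_j}=X_k\cap C_j$ is that of $Y_j$, which is its unconditional distribution.
\end{proof}

\section{Conclusion}

The decomposition theorems proved here are due to Marichal, Mathonet, and Spizzichino, and the reliability function is a classical tool. What this note adds is the observation that identity \eqref{eq:key} holds for every distribution without ties and follows at once from sampling the modules independently. It replaces the manipulation of multiple sums in the proof of the formula, as well as the separate computation in the proof of the converse. It also explains the decomposability condition. The two sides of \eqref{eq:prob} are sums over the same path sets, with respective weights $q(A)$ and $c(\tau(A))\,w(A)$, and decomposability says that these weights agree.

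\end{document}
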